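# Reciprocity sets the limits of recurrent decoding under Gaussian synaptic coarse-tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural populations are read out through synapses that are only coarsely tuned. When the coarse-tuning is strong, the signal-to-noise ratio (SNR) of the optimal feedforward decoder stops growing with population size. Can recurrent dynamics remove this limit, and what must a circuit provide to do so? We answer these questions for a projection from $N$ to $M$ neurons, with $N\to\infty$ at fixed $N/M$. The weight errors are quenched and Gaussian, with correlation $\eta$ between a synapse and its return synapse. Our bounds cover every dynamics, linear or nonlinear, that starts without knowledge of the errors and sends $o(N)$ activity patterns through the synapses. The outcome is governed by $\lambda=\eta^2N/M$.

Under strong coarse-tuning, $L$ feedback loops divide the least squared error in delivering a target pattern by exactly $1+\lambda+\dots+\lambda^L$. A single linear circuit attains this value for every fixed $L$. For $\lambda<1$, the SNR measured across the readout population therefore saturates. For $\lambda>1$, a linear circuit with zero-sum return weights restores $SNR^2$ of order $N$ in every readout neuron within $O(\log N)$ loops. For strong coarse-tuning we also find the sharp, lower threshold at which nonlinear feedback can deliver a known binary decision to almost all readout neurons. In the same regime, the fields attainable between two separate layers depend on $N$ and $\eta$ only through the effective population size $\eta^2N$.

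## I. Introduction

How much of the information in a neural population reaches the next stage depends on the weights that read it out. A naïve decoder averages its inputs and is limited by noise correlations [1]. An optimal decoder escapes this limit by exploiting the heterogeneity of the population [2], but its weights must be matched to individual neurons.

Such matching is hard to maintain, because synaptic strengths change considerably over hours and days [3,4]. Hendler, Segev and Shamir [5] modeled the resulting imprecision by adding quenched Gaussian errors to the weights. In their strong coarse-tuning regime the tuned weights are of order $1/N$ and the errors are of order $1/\sqrt N$. The SNR of the optimal decoder then saturates. They also examined an additional feedforward layer and a recurrent Ising layer at equilibrium, and concluded that neither removes the saturation.

That analysis concerns two architectures and leaves open what recurrence can achieve in general. Feedback is known to suppress weight disorder in balanced networks, but there the structured weights are made large [6]. Another resource is reciprocity: connections between cortical neurons tend to run in both directions [7]. Correlation between opposite weights produces a delayed self-interaction in random networks [8].

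Several mathematical results bear on this question. For complex Gaussian matrices, the limiting spectrum of a product of two correlated rectangular factors separates from the origin at $\eta^2N=M$ [9]. With an exact transpose, the geometric sum that appears below is the known residual law of the MINRES algorithm on Wishart matrices [10], and average-case optimal momentum methods are known [11]. Worst-case lower bounds for linear systems have been proved with an exact transpose and with none [12]. Message passing is optimal among general first-order methods in certain estimation problems [13]. These results do not give the optimum over all dynamics at partial reciprocity.

Here we determine that optimum. We first define the synaptic model and a class of dynamics that places no restriction on the neuron model. We then compute the least error and the largest SNR after a given number of loops. Next we show when feedback restores the scaling of the fine-tuned decoder. Finally we treat binary decisions and general tasks. The proofs are in the appendices. They build on Gaussian conditioning [14,15], which has also been developed in non-asymptotic form [16], for partially symmetric matrices [17] and for query lower bounds [18].

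## II. Statistical model of the synaptic weights

**Table I.** Main symbols.

| Symbol | Meaning |
|---|---|
| $A,\ N$ | Presynaptic population and its size |
| $B,\ M$ | Readout population and its size |
| $D_0$ | Least error without feedback |
| $\eta$ | Reciprocity of the weight errors |
| $\gamma,\ \kappa$ | Scaling and magnitude of the coarse-tuning |
| $h$ | Field on the readout population |
| $L$ | Number of feedback loops |
| $\lambda$ | $\eta^2N/M$ |
| $Q$ | Number of transmitted activity patterns |
| $S_L$ | $1+\lambda+\dots+\lambda^L$ |
| $W,\ \xi$ | Structured weights and weight errors |

The network contains a presynaptic population $A$ of $N$ neurons and a readout population $B$ of $M$ neurons. The two may be disjoint, overlap or coincide, and other neurons may be present. We write $\mathbb R^A,\mathbb R^B$ for the spaces of vectors supported on them, and $P_A,P_B$ for the corresponding projections. The all-ones vector on $B$ is $\mathbf 1$, and $\Pi=P_B-\mathbf 1\mathbf 1^\top/M$ removes the mean over $B$.

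Each weight is a structured part plus a quenched error. The errors form a centered Gaussian matrix,

$$
\xi=\sigma G,\qquad \sigma^2=\kappa^2N^{\gamma-1},\qquad \mathbb E\,G_{ij}G_{kl}=\delta_{ik}\delta_{jl}+\eta\,\delta_{il}\delta_{jk},\tag{1}
$$

with $\kappa>0$ and $0\le\eta\le1$. As in [5], coarse-tuning is weak for $\gamma=-1$, moderate for $-1<\gamma<0$ and strong for $\gamma=0$.

The structured part $W$ of the projection from $A$ to $B$ is independent of $\xi$. It is arbitrary, except that each row has norm at most $N^{-1/2}$, the normalization used in [5]. Throughout, $N\to\infty$ with $N/M,\kappa,\gamma,\eta$ fixed. We define

$$
\lambda=\frac{\eta^2N}{M},\qquad S_L=\sum_{k=0}^L\lambda^k,\qquad S_{-1}=0.\tag{2}
$$

## III. The readout model

Presynaptic activity $x\in\mathbb R^A$ produces the field

$$
h(x)=(W+P_B\xi)\,x.\tag{3}
$$

The role of recurrence is to choose $x$.

A **dynamics** with $t$ steps and size $Q$ works as follows. At each step it transmits a prescribed number of activity vectors $u$, with $Q$ vectors in total, and receives the products $\xi u$. The vectors may be any measurable functions of the products from earlier steps and of anything independent of $\xi$. This includes $W$, the stimulus, the desired answer and internal noise. The output is any $x\in\mathbb R^A$ in the span of the transmitted vectors.

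This class contains synchronous networks of rate, binary or spiking neurons with arbitrary intrinsic memory and global modulation. Layered architectures are included by transmitting each layer separately and discarding the inputs that correspond to absent projections. A forward pass followed by $L$ feedback loops takes $2L+1$ steps.

We judge the field delivered by the projection, Eq. (3). One measure is its squared distance from a target $y\in\mathbb R^B$. Another is the population SNR,

$$
SNR^2=\frac{\bar h^2}{M^{-1}\sum_{i\in B}(h_i-\bar h)^2},\qquad \bar h=\frac1M\sum_{i\in B}h_i,\tag{4}
$$

which we set to zero if $h=0$. It corresponds to the ratio of the mean field to its disorder in the processing layer of [5]. The trial-to-trial SNR of single neurons is considered in Sec. V.

## IV. Readout performance

### A. Least error

For a target with $\|y\|=1$, let $x_0$ be the minimizer in

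$$
D_0=\min_{x\in\mathbb R^A}\big\{\|Wx-y\|^2+M\sigma^2\|x\|^2\big\}.\tag{5}
$$

Consider the circuit

$$
X_L=(\lambda+\eta^2)X_{L-1}-\lambda\eta^2X_{L-2}+x_0-\frac{\eta}{M\sigma^2}P_A\xi\,\big[h(X_{L-1})-S_{L-1}y\big],\tag{6}
$$

with $X_{-1}=X_{-2}=0$ and output $x_L=X_L/S_L$. The readout neurons return their errors through the unstructured part of the return synapses. Each presynaptic neuron passes its input through the same second-order filter.

**Theorem 1.** *Let $\gamma=0$, and fix $L\ge0$ and $\varepsilon>0$. There is $c>0$, independent of $W$, $y$ and the dynamics, such that for large $N$ each of the following holds with probability at least $1-e^{-cN}$.*

*(a) Any given dynamics with at most $2L+1$ steps and size $Q\le cN$ has*

$$
\|h(x)-y\|^2\ge \frac{D_0}{S_L}-\varepsilon .
$$

*(b) If $\lambda<1$, any given dynamics of size $Q\le cN$, whatever its number of steps, has*

$$
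\|h(x)-y\|^2\ge(1-\lambda)D_0-\varepsilon .
$$

*(c) The circuit (6) has $\|h(x_L)-y\|^2\le D_0/S_L+\varepsilon$.*

The proofs are in Appendices B and C. The case $L=0$ identifies $D_0$ as the best feedforward error. The factor gained by recurrence is the same for every structured connectivity and every target. At $\eta=0$ there is no gain.

Some restriction on $Q$ is necessary. With $N$ transmissions a dynamics can measure the projection column by column, and for $N>M$ it can then reach any target.

### B. Largest signal-to-noise ratio

In the processing layer of [5], all readout neurons share one decoder:

$$
W=\mathbf 1w^\top,\qquad \|w\|=N^{-1/2}.\tag{7}
$$

**Corollary.** *Assume Eq. (7) and $-1\le\gamma\le0$, and fix $L$. The largest SNR attainable with $2L+1$ steps and size $o(N)$ is given by*

$$
1+SNR^2=(1+o(1))\Big(1+\frac{N^{-\gamma}}{\kappa^2}\Big)S_L.\tag{8}
$$

*That is, with probability tending to one, any given dynamics stays below this value and a suitable dynamics attains it. If $\lambda<1$, the same holds for size $o(N)$ and any number of steps, with $S_L$ replaced by $1/(1-\lambda)$.*

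The proof is in Appendix D. For $\lambda<1$, the linear, sublinear and saturating regimes of [5] thus hold for every dynamics in our class. For $\lambda>1$, the gain $S_L$ grows exponentially with the number of loops.

A single population with symmetric couplings, as in the Sherrington–Kirkpatrick layer of [5], has $A=B$ and $\eta=1$. It lies exactly at the critical point $\lambda=1$, where the gain is $L+1$.

## V. Impact of reciprocity on the optimal decoder

Circuit (6) is given its target, whereas a sensory decoder must work from the stimulus-driven input $r\in\mathbb R^A$ alone. We therefore consider the balanced circuit

$$
X_L=(\lambda+\eta^2)X_{L-1}-\lambda\eta^2X_{L-2}+r-\frac{\eta}{M\sigma^2}P_A\xi\,\Pi\,h(X_{L-1}),\tag{9}
$$

with the same initial conditions and output $x_L=X_L/S_L$.

The return weights $P_A\xi\Pi$ have zero sum on each presynaptic neuron, a balance condition familiar from [19]. This is one exact constraint per neuron, and it does not involve $w$ or the stimulus. Equivalently, global inhibition removes the mean of the returned signal.

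**Theorem 2.** *Assume Eq. (7) and $-1\le\gamma\le0$. Let $r$ be independent of $\xi$, and run circuit (9).*

*(a) Fix $L$, and suppose that the cosine of the angle $\theta$ between $w$ and $r$ stays away from zero. Then, in probability,*

$$
SNR^2=(1+o(1))\,S_L\,\frac{\cos^2\theta}{\kappa^2N^\gamma}.
$$

*(b) Let $\lambda>1$ and $L=\lceil3\ln N/\ln\lambda\rceil$. There is a constant $C$ such that, for large $N$ and $1\le s\le N^{1/4}$,*

$$
\max_{i\in B}|h_i(x_L)-w\cdot r|\le Cs\,\frac{\|r\|}{N}
$$

*with probability at least $1-Ce^{-s^2}$.*

*(c) Take $\lambda$ and $L$ as in (b), and use the population model of [5]. The selectivities $g_j$ are i.i.d. with variance $0<\sigma_g^2<\infty$. Given $g$, the response difference $r$ is Gaussian with mean $g$ and covariance $2a[(1-\rho)\delta_{jk}+\rho]$, where $a>0$ and $0\le\rho<1$. The decoder is $w_j\propto g_j-\bar g$.*

*For every $\varepsilon>0$ there is $c>0$ such that, for large $N$ and with probability at least $1-\varepsilon$ over $(g,\xi)$,*

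$$
\frac{\mathbb E[h_i\mid g,\xi]^2}{\operatorname{Var}(h_i\mid g,\xi)}\ge cN\qquad\text{for all } i\in B .
$$

The proof is in Appendix D. Part (c) concerns the trial-to-trial SNR that saturates in [5]. Above threshold, every readout neuron regains the linear scaling of the fine-tuned optimal decoder, although no forward synapse has been corrected.

## VI. Nonlinear feedback and further tasks

### A. Binary decisions

A decision requires only that each field have the right sign. Suppose that the correct sign is positive and is known to the dynamics, so that the difficulty lies in delivering it. We call neuron $i$ *wrong* if $h_i\le0$. For a standard Gaussian variable $z$, define

$$
\phi(\mu)=\mathbb E(z-\mu)_+^2,\qquad \lambda_0(\kappa)=\min_{|\mu|<1/\kappa}\frac{\phi(\mu)}{1-\kappa^2\mu^2}.\tag{10}
$$

**Theorem 3.** *Assume Eq. (7) and $\gamma=0$. Then $0<\lambda_0<1/2$, and the following hold.*

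*(a) If $\lambda<\lambda_0$, there is $c>0$ such that, for large $N$, any given dynamics of size at most $cN$ leaves more than $cM$ neurons wrong with probability at least $1-e^{-cN}$.*

*(b) If $\lambda>\lambda_0$, then for every fixed $L\ge1$ there is a dynamics with $2L+1$ steps whose fraction of wrong neurons is at most $C(\lambda_0/\lambda)^L+o(1)$ in probability. The constant $C$ does not depend on $L$.*

The proof, in Appendix E, uses rectified feedback. Numerically, $\lambda_0(1)\approx0.27$ and $\lambda_0(1/2)\approx0.048$. For $\lambda_0<\lambda<1$, almost all neurons can be made correct even though the population SNR is bounded.

As $\kappa\to\infty$, the condition becomes $M<2\eta^2N$. This is the perceptron capacity [20] with $N$ replaced by $\eta^2N$.

### B. Effective population size

The combination $\eta^2N$ is not particular to these two tasks.

**Theorem 4.** *Let $\gamma=0$. Consider two networks with the same $M$ and $\kappa$, each with disjoint presynaptic and readout populations. Suppose that their remaining parameters satisfy*

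$$
\eta^2N=\tilde\eta^2\tilde N,\qquad NWW^\top=\tilde N\tilde W\tilde W^\top .
$$

*For every dynamics of size $Q=o(N)$ on the first network, there is a dynamics of size $2Q$ on the second with the same number of steps. The two can be coupled so that, with probability tending to one,*

$$
\frac{\|\tilde x\|^2}{\tilde N}=\frac{\|x\|^2}{N},\qquad \|\tilde h(\tilde x)-h(x)\|\le o(1)\,\|x\| .
$$

The proof is in Appendix F. The condition on $W$ says that the normalized decoders have the same overlaps, and it is automatic under Eq. (7). Thus $N$ neurons with reciprocity $\eta>0$ are worth $\eta^2N$ fully reciprocal neurons, step for step. This holds for every task that has bounded activity and tolerates a vanishing root-mean-square change in the fields.

## VII. Discussion

We have determined how far recurrent dynamics of size $o(N)$ can offset Gaussian coarse-tuning. The conclusion of [5] that recurrence does not remove saturation holds, for the population SNR, whenever $\eta^2N<M$. Beyond that point it fails, and a balanced linear loop restores the scaling of the fine-tuned decoder.

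The mechanism is visible in Eq. (A4). The response to any activity pattern consists of new Gaussian noise and an echo of the signals previously sent back. The echo can cancel noise, and its power is at most $\lambda$ times that of the noise. Nonlinear neurons, memory and further layers do not change this ratio.

Reciprocity and convergence can therefore substitute for one another. A weight correlation of about $0.2$ has been estimated for the brain [21]. If the errors had that reciprocity, recurrence between equal populations would lower the squared error by only 4%. A projection converging by more than 25 to 1 would be above threshold.

Our bounds assume dense, frozen Gaussian errors. They do not cover plasticity, equilibrium states, or asynchronous updates that require order $N$ separate transmissions. The circuits use noiseless units after the sensory input, and circuit (9) requires exact balance. How intrinsic noise and imperfect balance limit the gain above threshold remains open.

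## Appendix A: Response of the synapses to an arbitrary dynamics

We condition on $W$, $y$ and $r$. The norm $\|\cdot\|$ is Euclidean or operator, $\|\cdot\|_F$ is the Frobenius norm, and a hat denotes a unit vector. We write $O(\delta)$ for an object of norm at most $C\delta$. Constants may depend on the fixed parameters. Set

$$
\ell=\eta\sqrt{N/M}=\sqrt\lambda,\qquad \ell'=\eta\sqrt{M/N},\qquad \ell\ell'=\eta^2 .
$$

Orthonormalize the transmitted vectors in order. When one lies in the span of its predecessors, insert an arbitrary new unit vector. This gives $e_1,\dots,e_Q$, with span $E$. Let $\tau(k)$ be the step to which $e_k$ belongs.

Call an operator on $E$ *advancing* if it maps each $e_k$ into the span of the $e_j$ with $\tau(j)>\tau(k)$. A product of $t$ advancing operators is zero.

**Lemma.** *Let $s\ge1$ and $\delta=(\sqrt Q+s)/\sqrt N\le1$. There are independent standard Gaussian vectors $z_1,\dots,z_Q$ such that, with*

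$$
Z=\sum_kz_ke_k^\top,\qquad U=P_BZ/\sqrt M,\qquad V=P_AZ/\sqrt N,
$$

*each of the following holds with probability at least $1-Ce^{-s^2}$.*

1. *$(G-Z-\eta Z^\top)P_E=O(\delta\sqrt N)$.*
2. *$U^\top U=P_E+O(\delta)$ and $V^\top V=P_E+O(\delta)$.*
3. *$JZ=O(\delta\sqrt N)\|J\|_F$ for any given deterministic matrix $J$.*
4. *On $E$, both $P_EU$ and $P_EV$ are within $O(\delta)$ of advancing operators.*

*The same holds with $\Pi$ in place of $P_B$.*

### Step 1: a martingale bound

Let $\Gamma$ have at most $d$ rows and $d$ columns. Suppose that each column, given a history containing the earlier columns, is centered Gaussian with covariance at most $3I$. For fixed unit vectors $a,b$, successive conditioning gives $\mathbb E\exp(u\,a^\top\Gamma b)\le e^{3u^2/2}$.

The norm of $\Gamma$ is at most twice the maximum of $a^\top\Gamma b$ over two $1/4$-nets, each of size at most $9^d$. Hence $\Pr(\|\Gamma\|>2u)\le81^de^{-u^2/6}$, and

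$$
\|\Gamma\|\le C(\sqrt d+s)\quad\text{with probability at least }1-e^{-s^2}.\tag{A1}
$$

### Step 2: the innovations

Let $\omega_k$ be auxiliary independent standard Gaussian vectors. The history $\mathcal F_k$ consists of the internal noise of the dynamics and of $Ge_j,\omega_j$ for $j\le k$. Every $e_j$ with $\tau(j)\le\tau(k)$ is determined by $\mathcal F_{k-1}$. This is the only property of the dynamics that we use.

Each vector is chosen from earlier observations. Conditioning on $\mathcal F_{k-1}$ therefore amounts to conditioning $G$ on the values of $Ge_1,\dots,Ge_{k-1}$, with the $e_j$ held fixed.

The covariance (1) is the same in every orthonormal basis. In a basis beginning with $e_1,\dots,e_k$, only the entries of column $k$ above the diagonal are correlated with earlier columns. Thus

$$
\chi_k=Ge_k-\eta\sum_{j<k}(e_k\cdot Ge_j)\,e_j
$$

is conditionally centered Gaussian with independent coordinates. Their variances are $1-\eta^2$ along $e_1,\dots,e_{k-1}$, $1+\eta$ along $e_k$, and $1$ elsewhere.

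Let $P_k$ project onto the span of $e_1,\dots,e_k$, and define the innovation

$$
z_k=(I-P_k)\chi_k+P_k\omega_k .\tag{A2}
$$

Given $\mathcal F_{k-1}$ it is standard Gaussian, so the $z_k$ are independent.

### Step 3: the four estimates

For $j<k$ we have $e_k\cdot Ge_j=e_k\cdot z_j$. Consequently,

$$
(G-Z-\eta Z^\top)e_k=P_k(\chi_k-\omega_k)-\eta\sum_{j\ge k}(z_j\cdot e_k)\,e_j .
$$

In the basis $(e_j)$, the first term gives a matrix of the type in Step 1. The second gives the transpose of such a matrix. This proves item 1.

Step 1 also applies to the matrix with entries $e_j\cdot P_Bz_k$ for $\tau(j)\le\tau(k)$ and zeros elsewhere. The same is true with $P_A$ or $\Pi$. This proves item 4.

Items 2 and 3 follow from two standard bounds [22] for an $m\times Q$ standard Gaussian matrix $Y$. Each holds with probability at least $1-2e^{-s^2}$:

$$
\|Y^\top Y-mI\|\le C\big[\sqrt m(\sqrt Q+s)+(\sqrt Q+s)^2\big],
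$$

$$
\|JY\|\le C\big[\|J\|_F+\|J\|(\sqrt Q+s)\big].\qquad\square
$$

### Working form

For $\gamma=0$ we rescale the activity by $\sigma\sqrt M$, so that $h(x)=Fx$. Here

$$
F=W'+\frac{P_BGP_A}{\sqrt M},\qquad H=\frac{P_AGP_B}{\sqrt N},\qquad W'=\frac{W}{\sigma\sqrt M},\tag{A3}
$$

and $\|W'\|_F\le1/\kappa$. Item 1 gives, simultaneously for all $x\in E\cap\mathbb R^A$ and $u\in E\cap\mathbb R^B$,

$$
\begin{aligned}
Fx&=W'x+Ux+\ell P_BV^\top x+O(\delta)\|x\|,\\
Hu&=Vu+\ell'P_AU^\top u+O(\delta)\|u\|.
\end{aligned}\tag{A4}
$$

By item 3, $W'V$ and $U^\top W'$ are $O(\delta)$. So are $U^\top f$ and $V^\top f$ for any given deterministic vector $f$ of bounded norm.

## Appendix B: Lower bounds on the error

Take $s$ to be a small multiple of $\sqrt N$, and $Q\le cN$. Then $\delta$ is as small a constant as we wish, and the lemma fails with exponentially small probability. In this appendix $O(\delta)$ may depend on $L$.

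Put $v=y-W'x_0$. The first-order condition in Eq. (5) gives

$$
x_0=W'^\top v,\qquad D_0=\|v\|^2+\|x_0\|^2=v\cdot y .\tag{B1}
$$

Taking $x=0$ in Eq. (5) shows that $D_0\le1$. Since $1\le\|v\|+\|x_0\|/\kappa$, we also have $D_0\ge\kappa^2/(1+\kappa^2)$.

Let $x\in E\cap\mathbb R^A$ be arbitrary and put $\epsilon=Fx-y$. We may assume $\|\epsilon\|\le1$.

### Step 1: the activity is bounded

Applying $U^\top$ to Eq. (A4) gives

$$
U^\top\epsilon=(I+\ell K)x+O(\delta)(1+\|x\|),
$$

where $K$ is the operator on $E$ with $K^\top=(P_EV)(P_EU)$.

In case (a), item 4 puts $K$ within $O(\delta)$ of a bounded operator $K_0$ with $K_0^{2L+1}=0$. The inverse of $I+\ell K_0$ is then a bounded finite sum. In case (b), $\|\ell K\|\le\ell+O(\delta)$ with $\ell<1$. In both cases $\|x\|\le C$ for small $\delta$. In case (b) this constant does not depend on $L$.

### Step 2: a direction that the dynamics cannot reach

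Set $\nu_{-1}=0$ and

$$
a_k=x_0+\ell V\nu_{k-1},\qquad \nu_k=v-Ua_k .
$$

Items 2 and 3 give $\|\nu_k\|^2\le D_0+\lambda\|\nu_{k-1}\|^2+O(\delta)$. Hence

$$
\|\nu_L\|^2\le D_0S_L+O(\delta).\tag{B2}
$$

By Eqs. (A4) and (B1),

$$
\begin{aligned}
\nu_L\cdot\epsilon&=v\cdot(W'x-y)-a_L\cdot x+\ell\,x\cdot V\nu_L+O(\delta)\\
&=-D_0+\ell\,x\cdot V(\nu_L-\nu_{L-1})+O(\delta).
\end{aligned}
$$

The recursion gives $\nu_L-\nu_{L-1}=(-\ell UV)^L\nu_0$. Therefore

$$
\|\nu_L\|\,\|\epsilon\|\ge D_0-\ell^{L+1}\big|x\cdot V(UV)^L\nu_0\big|-O(\delta).\tag{B3}
$$

### Step 3: the remainder

We have $x=P_Ex$, $U=UP_E$ and $V=VP_E$. The remainder in Eq. (B3) thus involves a product of $2L+1$ operators $P_EU$ or $P_EV$.

If $t\le2L+1$, this product is $O(\delta)$ by item 4. Equations (B2) and (B3) then prove Theorem 1(a).

If $\lambda<1$, the remainder is at most $C\ell^{L+1}+O(\delta)$ for any $t$, and $S_L\le1/(1-\lambda)$. Choosing $L$ large and then $\delta$ small proves Theorem 1(b). Both bounds hold simultaneously for all $x\in E\cap\mathbb R^A$. $\square$

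## Appendix C: Performance of the linear circuit

Define $p_0=x_0$, $q_0=Fp_0-y$ and

$$
p_{k+1}=Hq_k-\ell'p_k,\qquad q_{k+1}=Fp_{k+1}-\ell q_k .\tag{C1}
$$

We claim that

$$
X_L=\sum_{k=0}^L(-\ell)^kS_{L-k}\,p_k,\qquad FX_L-S_Ly=\sum_{k=0}^L(-\ell)^kq_k .\tag{C2}
$$

Take the first formula as a definition. The second follows from $S_j-\lambda S_{j-1}=1$. To recover the circuit, introduce the formal series

$$
p(z)=\sum_k(-\ell z)^kp_k,\qquad q(z)=\sum_k(-\ell z)^kq_k,\qquad X(z)=\sum_Lz^LX_L .
$$

Then $(1-z)(1-\lambda z)X(z)=p(z)$. Equation (C1) gives $(1-\eta^2z)p(z)=x_0-\ell zHq(z)$. Hence

$$
(1-\eta^2z)(1-\lambda z)X(z)=\frac{x_0}{1-z}-\ell zH\frac{q(z)}{1-z},
$$

which is Eq. (6) in the units of Eq. (A3).

Now apply the lemma to the dynamics that transmits $p_0,q_0,p_1,\dots,p_L$, with $L$ fixed. Equation (A4) gives $q_0=Up_0-v+O(\delta)$. By induction,

$$
p_{k+1}=Vq_k+O(\delta),\qquad q_{k+1}=Up_{k+1}+O(\delta).
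$$

Indeed, $U^\top q_k=p_k+O(\delta)$, so the term $-\ell'p_k$ cancels the echo in $Hq_k$. Next, $V^\top p_{k+1}=q_k+O(\delta)$ and $W'p_{k+1}=O(\delta)$, so the term $-\ell q_k$ cancels the echo in $Fp_{k+1}$.

By item 2, $q_{j+1}\cdot q_{k+1}=q_j\cdot q_k+O(\delta)$. By items 2 and 3, $q_0\cdot q_k=O(\delta)$ for $k\ge1$, and $\|q_0\|^2=\|v\|^2+\|x_0\|^2+O(\delta)$. The $q_k$ are therefore nearly orthogonal and of nearly equal length. Equation (C2) yields

$$
\|Fx_L-y\|^2=\frac{\|v\|^2+\|x_0\|^2}{S_L}+O(\delta),\tag{C3}
$$

which proves Theorem 1(c). This calculation used only that $x_0$ and $v=y-W'x_0$ are bounded and deterministic. $\square$

## Appendix D: The balanced circuit and the SNR

By linearity we may take $\|r\|=1$. In this appendix $F=\Pi GP_A/\sqrt M$ and $U=\Pi Z/\sqrt M$. Equation (A4) holds with $W'=0$, with $\Pi$ in place of $P_B$, and for $u$ in the range of $\Pi$.

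Since $\Pi W=0$, circuit (9) is the circuit of Appendix C with $x_0=r$ and $y=v=0$, for every $\gamma$. Put $\kappa_N=\kappa N^{\gamma/2}$ and $b(x)=\hat{\mathbf 1}\cdot Gx/\sqrt M$. Then

$$
\sqrt N\,\bar h(x)=\hat w\cdot x+\kappa_Nb(x),\qquad \Pi h(x)=\kappa_N\sqrt{M/N}\,Fx .\tag{D1}
$$

### Step 1: errors accumulate slowly

Let $k=O(\ln N)$. Apply the lemma to the dynamics $p_0,q_0,\dots,p_k,q_k$, with $\delta=O(N^{-1/4})$. Set $q_{-1}=0$ and

$$
\alpha_j=V^\top p_j-q_{j-1},\qquad \beta_j=U^\top q_j-p_j .
$$

As long as the vectors already computed have norm at most $2$, Eq. (A4) gives

$$
q_j=Up_j+\ell\,\Pi\alpha_j+O(\delta),\qquad p_{j+1}=Vq_j+\ell'P_A\beta_j+O(\delta).\tag{D2}
$$

The constants here do not depend on $j$. Applying $U^\top$ and $V^\top$ gives

$$
\|\beta_j\|\le\ell(1+C\delta)\|\alpha_j\|+C\delta,\qquad \|\alpha_{j+1}\|\le\ell'(1+C\delta)\|\beta_j\|+C\delta .
$$

Since $\ell\ell'\le1$ and $\alpha_0=O(\delta)$, both $\alpha_j$ and $\beta_j$ are $O((j+1)\delta)$. By Eq. (D2), the norms of the vectors change by $O((k+1)^2\delta)=o(1)$ in total. They thus remain below $2$, which closes the induction.

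Item 1 gives $b(p_k)=\hat{\mathbf 1}\cdot Zp_k/\sqrt M+\ell\,\hat{\mathbf 1}\cdot(q_{k-1}+\alpha_k)+O(\delta)$, and $\hat{\mathbf 1}\cdot q_{k-1}=0$. Together with item 3 and Eq. (D2), this shows that

$$
|b(p_k)|\le C(k+1)\delta\quad(k\ge0),\qquad |\hat w\cdot p_k|\le C(k+1)\delta\quad(k\ge1).\tag{D3}
$$

### Step 2: proof of Theorem 2

By Eq. (C2), $x_L=\sum_kc_kp_k$ with $c_k=(-\ell)^kS_{L-k}/S_L$ and $c_0=1$. For fixed $L$, Eqs. (D1) and (D3) give $\sqrt N\,\bar h=\cos\theta+o(1)$. Equation (C3) gives $\|Fx_L\|^2=1/S_L+o(1)$. This proves (a).

For (b), note that $S_L\ge\lambda^kS_{L-k}$, so $|c_k|\le\ell^{-k}$. Apply Eq. (D3) separately for each $k\le L$, with $s$ replaced by $s+\sqrt k$. The failure probabilities sum to at most $Ce^{-s^2}$. Outside these events,

$$
|\bar h-w\cdot r|\le\frac CN\sum_{k\ge0}\ell^{-k}(k+1)(s+\sqrt k)\le\frac{C's}{N}.
$$

Moreover, Eq. (C2) and $\|q_k\|\le2$ give $\|\Pi h\|\le C\ell^L/S_L\le C\lambda^{-L/2}\le CN^{-3/2}$. This proves (b).

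In the setting of (c), $w\cdot g\to\sigma_g$ in probability, $\operatorname{Var}(w\cdot r\mid g)=2a(1-\rho)/N$ and $\mathbb E\|r\|^2=O(N)$. By (b), there is $C_\varepsilon$ such that the event

$$
\max_i|h_i-w\cdot g|\le C_\varepsilon/\sqrt N
$$

has probability at least $1-\varepsilon/8$. By Markov's inequality, its conditional probability given $(g,\xi)$ is at least $3/4$, except on a set of probability at most $\varepsilon/2$.

Given $(g,\xi)$, each $h_i$ is linear in $r$ and hence Gaussian. A Gaussian variable that lies in an interval with probability at least $3/4$ has its mean in that interval. Its standard deviation is at most the half-width of the interval. This proves (c). $\square$

### Step 3: proof of the Corollary

For every field $h$,

$$
\min_{u\in\mathbb R}\|uh-\hat{\mathbf 1}\|^2=\frac1{1+SNR^2}.
$$

For $\gamma=0$ we have $W'=\kappa^{-1}\hat{\mathbf 1}\hat w^\top$, and the target $y=\hat{\mathbf 1}$ has $D_0=1/(1+\kappa^{-2})$. The bounds of Appendix B hold for all multiples of $x$, so Theorem 1 gives Eq. (8).

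Now let $\gamma<0$. Apply the upper bound just proved with an arbitrary fixed magnitude $\kappa_1$ and with both decoders $\pm w$. It gives

$$
|\hat w\cdot x|+\kappa_1|b(x)|\le(1+o(1))\sqrt{(1+\kappa_1^2)S_L}\;\|Fx\| .
$$

For large $N$ we have $\kappa_N\le\kappa_1$, so Eq. (D1) implies $\kappa_N^2SNR^2\le(1+o(1))(1+\kappa_1^2)S_L$. Letting $\kappa_1\to0$ gives the upper bound. Theorem 2(a) with $r=w$ attains it.

For $\lambda<1$ and any number of steps, use Theorem 1(b) in the same argument. The bound is attained by letting $L\to\infty$ sufficiently slowly. $\square$

## Appendix E: The threshold for binary decisions

We return to the notation of Eq. (A3), with $W'=\kappa^{-1}\hat{\mathbf 1}\hat w^\top$.

### Step 1: the constant $\lambda_0$

The ratio in Eq. (10) is positive and diverges at both endpoints, so it has an interior minimizer $\mu_*$. Stationarity gives $\mathbb E(z-\mu_*)_+=\lambda_0\kappa^2\mu_*$, and hence $\mu_*>0$.

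Gaussian integration by parts gives $\phi(\mu)=\Pr(z>\mu)-\mu\,\mathbb E(z-\mu)_+$. Comparing this with $\phi(\mu_*)=\lambda_0(1-\kappa^2\mu_*^2)$, we obtain

$$
\lambda_0=\Pr(z>\mu_*)<\tfrac12 .\tag{E1}
$$

### Step 2: below threshold

If $x=0$, every neuron is wrong. Otherwise normalize $\|x\|=1$, and put $\mu=\hat w\cdot x/\kappa$ and $\zeta=P_BZx$. Since $V^\top\hat w=O(\delta)$, Eq. (A4) gives

$$
\sqrt M\,Fx=\mu\mathbf 1+\zeta+\sqrt M\,\pi,
$$

where

$$
\|\pi\|\le\sqrt{\lambda(1-\kappa^2\mu^2)}+O(\delta)\le\sqrt{(\lambda/\lambda_0)\,\phi(\mu)}+O(\delta).\tag{E2}
$$

Suppose that the set $T$ of wrong neurons has $|T|\le\vartheta M$. The other neurons have positive fields, so

$$
\|\pi\|\ge\Psi:=\Big(\frac1M\sum_{i\in B\setminus T}(-\mu-\zeta_i)_+^2\Big)^{1/2}.
$$

First fix $T$, $\mu$ and the unit coefficient vector $a$ of $x$ in the basis $(e_k)$. Then $\zeta=\sum_ka_kP_Bz_k$ is standard Gaussian, $\Psi$ is $M^{-1/2}$-Lipschitz in $\zeta$, and $\mathbb E\Psi^2\ge(1-\vartheta)\phi(\mu)$. For large $M$, Gaussian concentration gives

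$$
\Pr\big(\Psi<\sqrt{(1-\vartheta)\phi(\mu)}-\varepsilon\big)\le e^{-\varepsilon^2M/4}.
$$

Take a union bound over $T$, an $\varepsilon$-net of $\mu\in[-1/\kappa,1/\kappa]$, and an $\varepsilon$-net of $a$ of size at most $(3/\varepsilon)^Q$. The total probability is exponentially small when $\vartheta$ and $Q/N$ are small enough.

Both $\Psi$ and $\sqrt\phi$ are $1$-Lipschitz in $\mu$. Also, $\Psi$ is $2$-Lipschitz in $a$, because $\|U\|\le2$. Thus $\Psi\ge\sqrt{(1-\vartheta)\phi(\mu)}-5\varepsilon$ for all choices at once.

Since $\lambda<\lambda_0$ and $\phi(\mu)\ge\phi(1/\kappa)>0$, this contradicts Eq. (E2) for small $\varepsilon,\vartheta,\delta$. This proves Theorem 3(a).

### Step 3: above threshold

Let $\psi(z)=(-\mu_*-z)_+$, applied coordinatewise on $B$. By Eq. (E1),

$$
\mathbb E\psi^2=\phi(\mu_*),\qquad \mathbb E\,z\psi(z)=-\lambda_0,\qquad \mathbb E\psi'^2=\lambda_0 .
$$

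Put $\beta=\sqrt{1-\phi(\mu_*)/\lambda}$. Since $\lambda>\lambda_0$, the margin $m=\beta/\kappa-\mu_*$ is positive. Start from $x_0=\hat w$ and $\zeta_0=\sqrt MFx_0-\mathbf 1/\kappa$, and iterate

$$
\begin{aligned}
u_k&=\psi(\zeta_k)/\sqrt M,\\
x_{k+1}&=\beta\hat w+\ell^{-1}(Hu_k+\ell'\lambda_0x_k),\\
\zeta_{k+1}&=\sqrt MFx_{k+1}-(\beta/\kappa)\mathbf 1-\psi(\zeta_k).
\end{aligned}
$$

The size $Q$ is now fixed, and the rows $z^{(i)}=(z_{1,i},\dots,z_{Q,i})$ are independent standard Gaussian vectors. By the uniform law of large numbers, the averages over $i\in B$ of

$$
z^{(i)}\psi(a\cdot z^{(i)})\quad\text{and}\quad\psi(a\cdot z^{(i)})\,\psi(a'\cdot z^{(i)})
$$

converge to their expectations uniformly over bounded $a,a'$. They may therefore be evaluated at the random coefficients of the $x_k$.

We claim that $\|x_k\|=1+o(1)$ and $\zeta_k/\sqrt M=Ux_k+o(1)$. This holds for $k=0$ by Eq. (A4). If it holds for $k$, then $U^\top u_k=-\lambda_0x_k+o(1)$ and $\|u_k\|^2=\phi(\mu_*)+o(1)$. Equation (A4) gives

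$$
x_{k+1}=\beta\hat w+\ell^{-1}Vu_k+o(1),\qquad Fx_{k+1}=(\beta/\kappa)\hat{\mathbf 1}+Ux_{k+1}+u_k+o(1),
$$

which proves the claim for $k+1$.

For jointly Gaussian standard variables $z,z'$ with correlation $\rho$, the Hermite expansion and the inequality $1-\rho^j\le j(1-\rho)$ give

$$
\mathbb E(\psi(z)-\psi(z'))^2\le\mathbb E\psi'^2\;\mathbb E(z-z')^2 .
$$

Hence $d_k=\|x_{k+1}-x_k\|^2$ satisfies $d_{k+1}\le(\lambda_0/\lambda)d_k+o(1)$, with $d_0\le4+o(1)$.

Finally, $z+\psi(z)\ge-\mu_*$. Thus, coordinatewise,

$$
\sqrt MFx_{k+1}\ge m\mathbf 1+\zeta_{k+1}-\zeta_k .
$$

The fraction of wrong neurons is therefore at most $d_k/m^2+o(1)$. Taking $k=L-1$ proves Theorem 3(b). $\square$

## Appendix F: Equivalence of networks with equal $\eta^2N$

We use the units of Eq. (A3) in both networks, so that $\ell=\tilde\ell$ and $W'W'^\top=\tilde W'\tilde W'^\top$.

The synapses that do not run between $A$ and $B$ are independent of those that do, and can be simulated by internal noise. After splitting each transmitted vector, we may thus assume that the first dynamics sends $2Q$ orthonormal vectors $e_k$. Each lies either in $\mathbb R^A$ (a forward vector) or in $\mathbb R^B$ (a return vector).

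### Step 1: the simulation

The second dynamics runs a virtual copy of the first. It also maintains an isometry $R$ from a growing subspace $\mathcal D\subset\mathbb R^A$ into $\mathbb R^{\tilde A}$.

Let $\mathcal U$ be spanned by the left singular vectors of $W'$ with singular value at least $N^{-1/4}$. Its dimension is at most $\sqrt N/\kappa^2$. Initially, set $\mathcal D=W'^\top\mathcal U$ and $RW'^\top u=\tilde W'^\top u$ for $u\in\mathcal U$. This is an isometry because the Gram matrices agree. For any isometric extension, $\tilde W'Rx$ and $W'x$ have the same projection on $\mathcal U$. Hence

$$
\|\tilde W'Rx-W'x\|\le2N^{-1/4}\|x\| .\tag{F1}
$$

At each step, extend $R$ isometrically to the new forward vectors. Transmit $Re_k$ for each forward vector and $e_k$ for each return vector. Compute the real innovations $\tilde z_k$ from Eq. (A2). Then process the vectors of the step in order:

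- For a forward vector, draw the virtual response and innovation $z_k$ from their law given the virtual history and the value $P_Bz_k=P_B\tilde z_k$.
- For a return vector, draw them from their law given the virtual history alone. Let $b_k$ be the normalized component of $P_Az_k$ orthogonal to $\mathcal D$. Let $\tilde b_k$ be the normalized component of $P_{\tilde A}\tilde z_k$ orthogonal to $R\mathcal D$. Extend $R$ by $Rb_k=\tilde b_k$.

Given both histories, $P_B\tilde z_k$ is standard Gaussian, which is the law required of $P_Bz_k$. The virtual copy therefore has exactly the law of the first dynamics, and this defines the coupling. When the copy outputs $x$, the second dynamics outputs $Rx$. In the original units, the two outputs have the same mean-square activity.

### Step 2: comparison of the fields

By construction, $\tilde URx=Ux$.

For a return vector, decompose $P_Az_k$ into its projection on the current $\mathcal D$ and a multiple of $b_k$. The dimension of $\mathcal D$ is always $o(N)$. By Eq. (A1), the projections form a matrix of norm $o(\sqrt N)$. By Gaussian concentration and a union bound, all the multiples are $(1+o(1))\sqrt N$. The $b_k$ are orthonormal, so

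$$
P_BV^\top x=\sum_{k\text{ return}}(b_k\cdot x)\,e_k+o(1)\|x\| .
$$

The same argument applies to the second network, and $\tilde b_k\cdot Rx=b_k\cdot x$. Together with Eq. (F1), this shows that all three terms in the first line of Eq. (A4) agree up to $o(1)\|x\|$. This proves Theorem 4. $\square$

## References

[1] E. Zohary, M. N. Shadlen, and W. T. Newsome, Nature **370**, 140 (1994).

[2] M. Shamir and H. Sompolinsky, Neural Comput. **18**, 1951 (2006).

[3] Y. Loewenstein, A. Kuras, and S. Rumpel, J. Neurosci. **31**, 9481 (2011).

[4] N. E. Ziv and N. Brenner, Trends Neurosci. **41**, 89 (2018).

[5] O. Hendler, R. Segev, and M. Shamir, *Limits of optimal decoding under synaptic coarse-tuning*, arXiv:2602.21758 (2026).

[6] J. Kadmon, J. Timcheck, and S. Ganguli, *Predictive coding in balanced neural networks with noise, chaos and delays*, NeurIPS (2020).

[7] S. Song, P. J. Sjöström, M. Reigl, S. Nelson, and D. B. Chklovskii, PLoS Biol. **3**, e68 (2005).

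[8] A. Crisanti and H. Sompolinsky, Phys. Rev. A **36**, 4922 (1987).

[9] G. Akemann, S.-S. Byun, and N.-G. Kang, *A non-Hermitian generalisation of the Marchenko–Pastur distribution: from the circular law to multi-criticality*, arXiv:2004.07626.

[10] E. Paquette and T. Trogdon, *Universality for the conjugate gradient and MINRES algorithms on sample covariance matrices*, arXiv:2007.00640.

[11] F. Pedregosa and D. Scieur, *Average-case acceleration through spectral density estimation*, ICML (2020).

[12] M. Dereziński, E. N. Epperly, and R. A. Meyer, *The matrix-vector complexity of Ax = b*, arXiv:2602.04842 (2026).

[13] M. Celentano, A. Montanari, and Y. Wu, *The estimation error of general first order methods*, COLT (2020).

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014).

[15] M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[16] G. Li and Y. Wei, *A non-asymptotic framework for approximate message passing in spiked models*, arXiv:2208.03313.

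[17] M.-Y. Gueddari, W. Hachem, and J. Najim, *Elliptic approximate message passing and an application to theoretical ecology*, arXiv:2402.08271.

[18] M. Simchowitz, A. El Alaoui, and B. Recht, *Tight query complexity lower bounds for PCA via finite sample deformed Wigner law*, STOC (2018).

[19] K. Rajan and L. F. Abbott, Phys. Rev. Lett. **97**, 188104 (2006).

[20] T. M. Cover, IEEE Trans. Electron. Comput. **EC-14**, 326 (1965); E. Gardner, J. Phys. A **21**, 257 (1988).

[21] L. Ji-An and M. K. Benna, *Deep learning without weight symmetry*, arXiv:2405.20594.

[22] R. Vershynin, *High-Dimensional Probability* (Cambridge University Press, 2018).
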